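# DISCOUNT THRESHOLDS IN DETERMINISTIC DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A system has $S$ states and finitely many actions. Each action earns an income and leads to a new state, and future income is discounted by a factor $\beta<1$. Blackwell [6, Theorems 4 and 5] proved that some stationary policy is optimal for all $\beta$ near 1, and characterized the stationary policies whose loss tends to 0 as $\beta\to1$. Veinott [15] introduced the intermediate, $d$-optimal policies, whose loss is $o((1-\beta)^d)$.

We ask how near 1 the discount factor must be for these results to take effect, when transitions are deterministic and incomes are integers of absolute value at most $W$. Let $H_d$ be the worst-case value of $1/(1-\beta)$ beyond which every $\beta$-optimal stationary policy is $d$-optimal. Let $H_\infty$ be the corresponding threshold for Blackwell's theorem.

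Gaubert, Grand-Clément and Katz [11] proved $H_d\le 24W\binom{2S}{d+4}$ for $d+4\le S$. They also bounded $\log H_\infty$ in two ways. For $\log W=o(S)$, the root separation bounds of [10] and [13] give the order $(S\log S\,\log SW)^{1/2}$. A multiplicity argument, also used in [14], gives the order $(S\log 2W)^{1/2}\log(S/\log 2W)$. Allamigeon, Gaubert, Grand-Clément and Katz [1] sharpened these estimates by applying classical root separation to smaller polynomials. They also gave lower bounds for $H_\infty$, leaving a gap in the deterministic case.

We obtain an asymptotic formula for $H_d$. Put

$$w=\log(S^3W),\qquad z=\log(S/d),\qquad \ell=\max\{0,\log(d/w)\}.$$

Suppose that $d$, $z$ and $(z-\ell)/\log z$ tend to infinity, which allows $d$ to be nearly as large as $(Sw)^{1/2}$. If $\log W\ge(\log S)^5$, then

$$\log\frac{H_d}{W}\sim d\,\log\frac Sd\cdot\frac{u^2}{-\log(1-u^2)},\qquad u=\frac{\ell}{z},$$

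where the last factor is 1 when $u=0$. In the same range we find the worst-case exponent of the loss incurred by using Blackwell's optimal policy before its threshold is reached. The upper bounds in these two results hold for every $W$ (Theorem 1).

For Blackwell's threshold itself we prove, whenever $S\to\infty$ and $\log W=o(S)$, that

$$\log H_\infty\le(1+o(1))\left(\frac{Sw\lambda}{\log\lambda}\right)^{1/2},\qquad\lambda=\log\frac Sw$$

(Theorem 2). This is of smaller order than both bounds quoted above. We do not prove that it is attained.

The method starts from the fact that an integer polynomial with small coefficients and a zero of high order at 1 must vanish at other roots of unity; see Bombieri and Vaaler [7], Amoroso [2], and Borwein and Mossinghoff [8]. We treat the orders of all these zeros together, as a system of linear inequalities, and solve that system asymptotically. For zeros near 1 when the order at 1 is fixed, see Borwein and Pinner [9].

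**2. Definitions and notation.** In an *$(S,W)$-system*, action $a$ in state $s$ earns an integer $i(s,a)$ with $|i(s,a)|\le W$, and leads to a definite state $s_a$. Here $W$ is a positive integer. We write $V_\beta(f)$ for the vector of discounted returns of a stationary policy $f$, and $U(\beta)$ for the vector of best possible returns. The policy $f$ is *$\beta$-optimal* if $V_\beta(f)=U(\beta)$, *optimal* if it is $\beta$-optimal for all $\beta$ near 1, and *$d$-optimal* if $U(\beta)-V_\beta(f)=o((1-\beta)^d)$.

Let $H_d=H_d(S,W)$ be the infimum of those $H$ such that, in every $(S,W)$-system, each $f$ which is $\beta$-optimal for some $\beta$ with $1/(1-\beta)>H$ is $d$-optimal. Replacing "$d$-optimal" by "optimal" defines $H_\infty$. By [1, Proposition 2.6], the same thresholds serve for deterministic two-player games of perfect information. Let $L(\beta)$ be the largest coordinate of $U(\beta)-V_\beta(f)$, over all $(S,W)$-systems and all optimal $f$.

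For $z>\ell\ge0$ define $c(z,\ell)$ by

$$\frac1{c(z,\ell)}=\int_{-1}^1\frac{|x|\,dx}{z-\ell x}=\frac z{\ell^2}\log\frac{z^2}{z^2-\ell^2},\qquad c(z,0)=z.$$

The integral shows that $z-\ell\le c\le z$. It also shows that changing $z$ and $\ell$ by $o(z-\ell)$ changes $c$ by a factor $1+o(1)$.

For a polynomial $P$, let $\|P\|$ be its maximum modulus on the unit circle, which bounds every coefficient, and let $P^{[j]}=P^{(j)}/j!$. Let $\Phi_q$ be the $q$th cyclotomic polynomial, of degree $\varphi(q)$. For a nonzero integer polynomial $P$, let $m_P(q)$ be the exponent of $\Phi_q$ in $P$. Let $E_q(P)$ be the mean of $\log|P^{[m_P(q)]}(\zeta)|$ over the zeros $\zeta$ of $\Phi_q$. The letter $p$ denotes a prime, and

$$\sigma(q)=1+\sum_{p\mid q}\frac{\log p}{p-1}.$$

The constants $C_0,C_1,\dots$, and those implied by $O$, are absolute. Expressions of the form $m\log(x/m)$ are 0 when $m=0$.

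The passage from policies to polynomials follows [1] and [11].

LEMMA 1. (a) *With each $f,s,a$ one can associate an integer polynomial $\Delta$, called a comparison polynomial of $f$, with $\deg\Delta\le S$ and $\|\Delta\|\le8(S+1)W$, as follows. The policy $f$ is $\beta$-optimal if and only if all its comparison polynomials are nonpositive at $\beta$. No coordinate of $U(\beta)-V_\beta(f)$ exceeds $(1-\beta)^{-3}\max\Delta(\beta)$.*

(b) *Let $\Delta$ be an integer polynomial with $\deg\Delta\le S-2$ and $\|\Delta\|\le W$. Suppose it has a zero of exact order $d$ at 1, is positive just to the left of 1, and is negative at $\beta\in(0,1)$. Then $H_d\ge1/(1-\beta)$ and $L(\beta)\ge-\Delta(\beta)$.*

PROOF. (a) Put $A(\beta)=i(s,a)+\beta V_\beta(f)(s_a)-V_\beta(f)(s)$. This is a power series with integer coefficients bounded by $2W$. If the paths of $f$ from $s$ and $s_a$ end in the same cycle, of length $j$, put $\Delta=(1-\beta^j)A$. Otherwise the two paths are disjoint, with cycles of lengths $j$ and $j'$, and we put $\Delta=(1-\beta^j)(1-\beta^{j'})A$. In both cases periodicity gives $\deg\Delta\le S$, and the coefficients are bounded by $8W$. The criterion for $\beta$-optimality is [6, Theorem 3]. For any stationary $g$, the difference $V_\beta(g)-V_\beta(f)$ is the discounted sum of the quantities $A(\beta)$ along the path of $g$. This gives the last assertion.

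(b) In one state offer two actions. The first earns 0 and leads to an absorbing state with income 0. The second earns the successive coefficients of $\Delta$ along a chain of states, and then reaches the same absorbing state. The second action is optimal. The first is $\beta$-optimal but not $d$-optimal. ∎

**3. Zeros at roots of unity.** The known results which we use are collected in

LEMMA 2. (a) *Let $\deg P\le n$, $|\zeta|=1$ and $r>0$. Then*

$$|P^{[j]}(\zeta)|\,r^j\le\|P\|e^{nr},\qquad|P^{[j]}(\zeta)|\le\|P\|(en/j)^j.$$

*If $(x-\zeta)^j$ divides $P$, then $\|P/(x-\zeta)^j\|\le\|P\|(en/j)^j$, and $|P(x)|\le\|P\|e^{nr}(|x-\zeta|/r)^j$ for $|x-\zeta|\le r$.*

(b) *For squarefree $q$ and a nonzero integer polynomial $P$, with $m=m_P$,*

$$E_q(P)\ge m(q)(\log q-\sigma(q)+1)+\sum_{p\mid q}m(q/p)\frac{\log p}{p-1}+\sum_p\sum_{j\ge1}m(qp^j)\log p.$$

*Equality holds if $\pm P$ is a product of cyclotomic polynomials.*

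(c) *$\sum_{p\le x}(\log p)/(p-1)=\log x+O(1)$ for $x\ge1$, and $\sum_{p\le x}1/p=\log\log x+O(1)$ for $x\ge2$.*

(d) *For every integer $j\ge3$ there are integers $a_1\ge\dots\ge a_j\ge0$ with sum $j$, and a number $a_0=O(\log^3j)$, such that $\sum_{i=0}^ja_i\cos i\theta\ge0$ for all $\theta$.*

Part (a) follows from $|P(x)|\le\|P\|\max(1,|x|)^n$, by Cauchy's estimate and the maximum principle, with $r=j/n$ where appropriate. Part (c) is due to Mertens, and (d) is the theorem of Belov and Konyagin [5]. Part (b) follows from three facts:

- The discriminant of $\Phi_q$ has absolute value $q^{\varphi(q)}\prod_{p\mid q}p^{-\varphi(q)/(p-1)}$.
- For $q<q'$, the resultant of $\Phi_q$ and $\Phi_{q'}$ has absolute value $p^{\varphi(q)}$ if $q'/q$ is a power of $p$, and 1 otherwise [3].
- The noncyclotomic part of $P$ has a nonzero integer resultant with $\Phi_q$.

Fix $D\ge2$. For functions on the squarefree integers $q\le D$, define

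$$Ty(q)=\sum_{p\mid q}y(q/p)\log p+\sum_{p\nmid q,\ p\le D/q}y(qp)\frac{\log p}{p-1},\qquad\langle y,h\rangle=\sum_q\frac{y(q)h(q)}{\varphi(q)}.$$

The operator $T$ is symmetric for this product, since the pair $q,qp$ has weight $(\log p)/\varphi(qp)$ in both directions. With $y=\varphi\, m_P$, Lemma 2(b) gives

$$\varphi(q)E_q(P)\ge y(q)(\log q-\sigma(q)+1)+Ty(q).\tag{1}$$

Suppose now that $\pm P$ is a product of polynomials $\Phi_i$ with $i\le D$, and that $m_P(i)\le K/i$ for all $i$. Since $\sum_p(\log p)/(p(p-1))<1$, the terms of Lemma 2(b) in which $qp^j$ is not squarefree total at most $K\sigma(q)/q$. For such $P$, therefore,

$$\varphi(q)E_q(P)\le y(q)\log q+Ty(q)+K\sigma(q).\tag{2}$$

The next lemma constructs an approximate Green's function for $T$. It is the source of the function $c$.

LEMMA 3. *Let $\ell=\log D$ and $\delta=z-\ell\ge1$. There is a positive function $h$ such that*

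$$h(1)=\frac1{c(z,\ell)},\qquad(z-T)h(q)=1_{\{q=1\}}+O(\sigma(q)h(q)),\qquad\langle\sigma,h\rangle=O(1/\delta).$$

*Moreover $\sigma(q)\le\log z+O(1)$ for $q\le D$.*

PROOF. For $\tau>0$ put

$$g(q)=\prod_{p\mid q}(1-p^{-\tau}),\qquad\tilde g(q)=g(q)(q/D)^\tau.$$

A prime on a function will denote differentiation in $\tau$. Let $X=D/q$. If $\psi$ is monotone on $[1,X]$ with values in $[0,1]$, then Lemma 2(c) and partial summation give

$$\sum_{p\nmid q,\ p\le X}\psi(p)\frac{\log p}{p-1}=\int_1^X\psi(x)\frac{dx}x+O(\sigma(q)).$$

Take $\psi(x)=1-x^{-\tau}$ and $\psi(x)=(x^\tau-1)X^{-\tau}$. Up to errors $O(\sigma g)$, the second sums in $Tg$ and $T\tilde g$ are then

$$g\log X-\frac{g-\tilde g}\tau\qquad\text{and}\qquad\frac{g-\tilde g}\tau-\tilde g\log X.$$

Since $g'/g=\sum_{p\mid q}(\log p)/(p^\tau-1)$, the first sums are exactly $g\log q+g'$ and $\tilde g'+\tilde g\log X$. Hence

$$Tg=\ell g+g'-\frac{g-\tilde g}\tau+O(\sigma g),\qquad T\tilde g=\tilde g'+\frac{g-\tilde g}\tau+O(\sigma g).\tag{3}$$

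Define

$$u(\tau)=\int_0^1(1-x)e^{-\tau(\delta+\ell x)}dx,\qquad v(\tau)=\int_0^1xe^{-\tau(\delta+\ell x)}dx,\qquad h=\int_0^\infty(ug+v\tilde g)\,d\tau.$$

Differentiation and one integration by parts give

$$-u'-\delta u=v'+zv=\frac{u-v}\tau=\ell\int_0^1x(1-x)e^{-\tau(\delta+\ell x)}dx.$$

In particular $v\le u$. Combining these identities with (3), we get

$$(z-T)(ug+v\tilde g)=-(ug+v\tilde g)'+O(\sigma ug).$$

At $\tau=0$ we have $u+v=1$ and $g=\tilde g=1_{\{q=1\}}$. Integration in $\tau$ therefore proves the formula for $(z-T)h$. Also

$$h(1)=\int_0^1\left(\frac{1-x}{\delta+\ell x}+\frac x{z+\ell x}\right)dx=\frac1{c(z,\ell)}.$$

Next, $\sigma(q)\le\prod_{p\mid q}(1+(\log p)/(p-1))$. Bounding the sum by an Euler product, and splitting the primes at $e^{1/\tau}$, we find

$$\langle\sigma,g\rangle=O\Big(\exp\sum_{p\le D}\frac{\min(1,\tau\log p)}p\Big)=O(1+\tau\ell).$$

Since $v\tilde g\le ug$ and $u\le e^{-\delta\tau}\min(1,1/(\tau\ell))$, it follows that $\langle\sigma,h\rangle=O(1/\delta)$. Finally, the primes $p\le z$ contribute at most $\log z+O(1)$ to $\sigma(q)$, and the others at most $\ell/(z-1)\le1$. ∎

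LEMMA 4. *Let $P$ be an integer polynomial with $\deg P\le S$ and $\|P\|\le e^{2w}$, having a zero of exact order $k\ge0$ at 1. Let $D\ge2$, $z\ge1+\log D$ and $r=e^{-z}$. Then*

$$|P^{[k]}(1)|\,r^k\ge\exp\{-k\,c(z,\log D)-O(k+\eta)\},\qquad\eta=z\,(wD+Srz^{C_1}).$$

PROOF. Put $y=\varphi\,m_P$, so that $y(1)=k$. Lemma 2(a) bounds the left side of (1) by $2wD+y(q)\log(eSq/y(q))$. Thus

$$Ty\le2wD+y\,(\log(S/y)+\sigma).$$

By Lemma 3 and the symmetry of $T$, there is a constant $C_0$ such that

$$\langle(z-C_0\sigma-T)y,\,h\rangle\le k.\tag{4}$$

Since $y\log(x/y)\le x$ for $x>0$, we have at every $q$

$$(z-C_0\sigma-T)y\ge-2wD-Sre^{(1+C_0)\sigma}\ge-O(\eta/z),$$

where $C_1=1+C_0$. Use this in (4) for the terms with $q>1$, and recall that $\langle1,h\rangle=O(1)$ and $1/h(1)=c\le z$. The result is $kz-Ty(1)\le kc+O(k+\eta)$. By (1), $\log|P^{[k]}(1)|\ge Ty(1)$. ∎

For the lower bounds we need a cyclotomic product of small norm. The passage from a nonnegative cosine polynomial to such a product is Atkinson's idea [4].

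LEMMA 5. *Let $K\ge3$ and $D\ge6$ be integers. There are a product $B$ of $K$ factors $1-x^i$, with $i\le D$, and a positive integer $b$, such that*

$$\log\|B\|\le C_2(1+K/D)\log^4D,\qquad b\deg B=O(K^2\log^3D).$$

*For every $q$, the number $M=m_B(q)$ satisfies $M\le K/q$ and $E_q(B)\ge M\log(q^2M/(eb))$.*

PROOF. Take $a_0,\dots,a_j$ from Lemma 2(d), and put $\rho=1-1/j$. For $x$ on the unit circle, with argument $\theta$, we have $\rho|1-x^i|^2\le|1-\rho x^i|^2$. Therefore

$$\sum_{i=1}^ja_i\log|1-x^i|\le O(1)-\sum_{\nu\ge1}\frac{\rho^\nu}\nu\sum_{i=1}^ja_i\cos\nu i\theta\le O(1)+a_0\log j.$$

Because the $a_i$ decrease, $\prod(1-x^i)^{a_i}$ is a product of $a_1$ *blocks* of the form $(1-x)(1-x^2)\cdots(1-x^N)$. Nonnegativity of the cosine polynomial gives $a_1\le2a_0$.

Split $K$ into $J=\lceil K/D\rceil$ nearly equal parts $j$, each between 3 and $\min(D,2K/J)$. Let $B$ be the product of the corresponding polynomials, and let $b$ be its number of blocks. The bound on $\|B\|$ follows. So does the bound on $b\deg B$, since $b=O(J\log^3D)$ and $\deg B\le2K^2/J$.

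At a zero of $\Phi_q$, a block of length $N$ vanishes to order $\nu=\lfloor N/q\rfloor$. Hence $M\le K/q$. The first nonzero Taylor coefficient of the block is $q^{2\nu}\nu!$ times a nonzero algebraic integer. The block therefore contributes at least $\nu\log(q^2\nu/e)$ to $E_q(B)$. Sum over the $b$ blocks and use the convexity of $\nu\log\nu$. ∎

**4. Thresholds for $d<\infty$.** Let $w,z,\ell$ be as in Section 1, and put

$$\delta=z-\ell,\qquad\Gamma=d\,c(z,\ell).$$

Call a sequence of triples $(S,W,d)$ *admissible* if $d\to\infty$, $z\to\infty$ and $\delta/\log z\to\infty$. Along such a sequence,

$$d\log z=o(\Gamma),\qquad\log S=o(\Gamma).\tag{5}$$

Both follow from $\Gamma\ge d\delta$. For the second, note that either $d>S^{1/3}$ or $\delta\ge\frac13\log S$. Multiplying $d$ by a fixed positive constant, and rounding, preserves admissibility and multiplies $\Gamma$ asymptotically by that constant.

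THEOREM 1. *Consider an admissible sequence, and define $\beta$ by $1/(1-\beta)=We^\Gamma$. Then*

(a) $\log(H_d/W)\le(1+o(1))\Gamma$.

(b) $L(\beta)\le(1-\beta)^{(1-o(1))d}$.

(c) *If also $\log W\ge(\log S)^5$, then*

$$\log(H_d/W)\sim\Gamma\qquad\text{and}\qquad L(\beta)=(1-\beta)^{(1+o(1))d}.$$

PROOF. Let $\Delta$ be a comparison polynomial with a zero of exact order $k\le d+3$ at 1. Put $z_1=z+(C_1+2)\log z$ and $r=e^{-z_1}$. We claim that, uniformly in $\Delta$,

$$|\Delta^{[k]}(1)|\,r^k\ge e^{-(1+o(1))\Gamma}.$$

Let $D=d/(wz^2)$. If $D\ge2$, apply Lemma 4 with $z_1$ in place of $z$. Then $\eta=O(d)$ and $c(z_1,\log D)\sim c(z,\ell)$, which gives the claim. If $D<2$, then $c(z,\ell)\sim z_1$, and the claim follows from $|\Delta^{[k]}(1)|\ge1$.

For $0<t\le r/2$, Lemma 2(a) bounds the terms of order greater than $k$ in the expansion of $\Delta(1-t)$ by a total of $2\|\Delta\|e^{Sr}(t/r)^{k+1}$. Here $Sr\le d$. By (5), for each fixed $\epsilon>0$ we eventually have

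$$\Delta(1-t)\ne0\quad\text{whenever}\quad1/t\ge We^{(1+\epsilon)\Gamma}.\tag{6}$$

For (a), let $f$ be $(1-t)$-optimal for such a $t$. Its comparison polynomials are nonpositive at $1-t$. By (6), any of them which is positive just to the left of 1 vanishes at 1 to order at least $d+4$. By Lemma 1(a), $f$ is $d$-optimal.

For (b), let $f$ be optimal and put $t=1-\beta$. A comparison polynomial of $f$ which is positive at $\beta$ has a zero in $(\beta,1)$. Apply (6) with $\lfloor(1-\epsilon)d\rfloor$ in place of $d$. It shows that this polynomial vanishes at 1 to order greater than $(1-\epsilon)d$. Lemma 2(a), with radius $1/S$, gives

$$\Delta(\beta)\le8e(S+1)W(St)^{(1-\epsilon)d}.$$

Since $W\le1/t$ and $\log S=o(\log(1/t))$, Lemma 1(a) yields (b).

Part (c) rests on the following construction.

LEMMA 6. *Fix $0<\epsilon<1/3$. Far enough along an admissible sequence with $\log W\ge(\log S)^5$, there is an integer polynomial $\Delta$ with $\deg\Delta\le S-2$ and $\|\Delta\|\le W$, which has a zero of exact order $d$ at 1, is positive just to the left of 1, and satisfies*

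$$\Delta(1-t)\le-\tfrac12t^{d+1}\quad\text{whenever}\quad e^{\epsilon\Gamma}\le1/t\le We^{(1-\epsilon)\Gamma}.$$

PROOF OF LEMMA 6. Put $n=S-2$, $K=d+1$ and

$$D=\lceil8C_2z^4\max(1,K/w)\rceil.$$

Then $\log D=\ell+O(\log z)$. Eventually $\log D\le z-1$, and the polynomial $B$ of Lemma 5 satisfies

$$\deg B\le KD\le n/2,\qquad\log\|B\|\le C_2z^4+w/8\le\tfrac12\log W.$$

Call a monic integer divisor $F$ of $B$ *$\rho$-fine* if every real multiple of $F$ of degree at most $n$ is within $\rho$, in norm, of an integer multiple of $F$ of degree at most $n$. Rounding the coefficients of the quotient shows that $\pm B$ is $n\|B\|$-fine. We shall remove cyclotomic factors from $B$ while retaining fineness, until $E_1$ is about as small as Lemma 4 permits.

*Interpolation.* Suppose $F\Phi_q$ divides $B$. Write $m=m_F(q)$ and $M=m_B(q)$, so that $m<M$. For each zero $\zeta$ of $\Phi_q$, let $Y_\zeta$ be the constant multiple of

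$$\frac{B(x)}{(x-\zeta)^M}\,(x^N-\zeta^N)^m,\qquad N=\lfloor n/(2m)\rfloor,$$

for which $Y_\zeta/F$ equals 1 at $\zeta$. The last factor is omitted if $m=0$. Then $\deg Y_\zeta\le n$, and $Y_\zeta/F$ is a polynomial vanishing at the other zeros of $\Phi_q$.

Let $\mu$ be the geometric mean of the norms $\|Y_\zeta\|$. Lemmas 2(a) and 5 give

$$\log\mu\le\log\|B\|+E_q(F)-m\log\frac n{8m}+M\log\frac{e^2b\deg B}{q^2M^2}.$$

Since $qM\le K$ and $b\deg B=O(K^2z^3)$, the last term is at most $C_3(K/q)\log z$. Say that $F$ *admits* $q$ if $F\Phi_q$ divides $B$ and

$$E_q(F)\le m\log\frac n{8m}-C_3\frac Kq\log z.\tag{7}$$

In that case $\mu\le\|B\|$.

*Removal of one factor.* We show that if $F$ admits $q$ and $F\Phi_q$ is $\rho$-fine, then $F$ is $(\rho+q^3\|B\|)$-fine.

The discriminant of $\Phi_q$ is at most $q^{\varphi(q)}$ in absolute value. By Minkowski's theorem there is an integer polynomial $Z$, not divisible by $\Phi_q$, with

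$$|Z(\zeta)|\le q^{1/2}\mu/\|Y_\zeta\|\quad\text{for every zero }\zeta\text{ of }\Phi_q.$$

The polynomials $x^iZ$, $0\le i<\varphi(q)$, form a real basis modulo $\Phi_q$. Given a real multiple $FR$ of degree at most $n$, round the coordinates of $R$ in this basis. This gives an integer polynomial $R_0$, of degree less than $\varphi(q)$, with $|(R-R_0)(\zeta)|\le q|Z(\zeta)|$ for every $\zeta$. The polynomial

$$Y=\sum_\zeta(R-R_0)(\zeta)\,Y_\zeta$$

is real and has norm at most $q^3\|B\|$. Also $FR-FR_0-Y$ is a real multiple of $F\Phi_q$ of degree at most $n$. Approximating it within $\rho$ proves the assertion.

Start with $F=\pm B$. As long as there is a squarefree $q>1$ such that $\Phi_q$ divides $F$ and $F/\Phi_q$ admits $q$, replace $F$ by $F/\Phi_q$. There are at most $n$ steps, each with $q\le K\le n$. The final $F$ is therefore $2n^4\|B\|$-fine, and $m_F(1)=K$.

*The final polynomial.* Put $y=\varphi\,m_F$, so that $0\le y\le K$. We claim that

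$$E_1(F)\le Kz-(1-o(1))\Gamma.\tag{8}$$

By (2), $E_1(F)\le Ty(1)+K$. If $K\le w$, then $\Gamma=dz$ and $Ty(1)\le K(\log D+O(1))=O(K\log z)$, which proves (8).

Suppose $K>w$. Since $w\ge z^5$, we have $Dz=O(K)$. Let $q>1$ be squarefree, with $m=m_F(q)-1\ge0$. Inequality (7) fails for $F/\Phi_q$. Apply (2) to that polynomial, noting that $Ty(q)$ does not involve $y(q)$. Since $m\le K/q$, we obtain

$$Ty(q)\ge\varphi(q)\,m\log\frac n{8K}-O(K\log z)\ge zy(q)-Dz-O(K\log z).$$

Thus $(z-T)y(q)\le O(K\log z)$ for all $q>1$, the case $y(q)=0$ being trivial.

Take $h$ from Lemma 3, for $z$ and $D$. As $z-\log D\sim\delta$, the symmetry of $T$ gives

$$K-O(K/\delta)\le\langle(z-T)y,h\rangle\le h(1)\,(Kz-Ty(1))+O(K\delta^{-1}\log z).$$

Now $\log z=o(\delta)$ and $1/h(1)\sim c(z,\ell)$, so (8) follows.

*Construction of $\Delta$.* Let $F_0=F/(x-1)$. Then $E_1(F_0)=E_1(F)$, so (5) and (8) show that $F_0$ admits 1. Let $Y_1$ be its interpolating polynomial, which has norm at most $\|B\|$. The difference $Y_1-F_0$ is a real multiple of $F$. Approximate it by an integer multiple of $F$, and add $F_0$. We get an integer polynomial $P$ of degree at most $n$, with a zero of exact order $d$ at 1, such that

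$$\|P\|\le(2n^4+1)\|B\|\le W/2,\qquad\log|P^{[d]}(1)|=E_1(F).$$

Next put $Q(x)=\lfloor W/(2\|B\|)\rfloor\,B(x^N)$, where now $N=\lfloor n/\deg B\rfloor$. Then $\deg Q\le n$, $\|Q\|\le W/2$, and $Q$ has a zero of exact order $K$ at 1. By Lemma 5 and the trivial bound $\|B\|\le2^K$,

$$|Q^{[K]}(1)|\ge\frac W{2^{K+2}}\left(\frac{nK}{2eb\deg B}\right)^K\ge We^{Kz-O(K\log z)}.\tag{9}$$

Take $\Delta=\pm P\pm Q$ and write $\Delta(1-t)=\sum_{j\ge d}c_jt^j$. Choose the signs so that $c_d>0$ and $|c_K|\ge|Q^{[K]}(1)|$. If $c_K>0$, replace $\Delta(x)$ by $(-1)^dx^n\Delta(1/x)$. This preserves $c_d$ and the norm, and changes $c_K$ to $-c_K-(n-d)c_d$. We may thus assume $c_K\le-|Q^{[K]}(1)|\le-1$.

By (5), (8) and (9), $|c_K|/c_d\ge We^{(1-o(1))\Gamma}$. Hence $c_dt^d=o(|c_K|t^K)$ in the stated range of $t$. By Lemma 2(a) with radius $K/n$, the terms with $j>K$ total at most $2We^K(nt/K)^{K+1}$. By (9), their ratio to $|c_K|t^K$ is at most $te^{z+O(K\log z)}$, which tends to 0 by (5). So eventually $\Delta(1-t)\le c_Kt^K/2\le-t^K/2$ throughout the range. This proves Lemma 6.

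We can now finish (c). Lemmas 6 and 1(b) give $H_d\ge We^{(1-\epsilon)\Gamma}$. Apply the same two lemmas with $d'=\lceil(1+3\epsilon)d\rceil$ in place of $d$. The number $t=1-\beta$ eventually lies in the range of Lemma 6, so that $L(\beta)\ge\frac12(1-\beta)^{d'+1}$. Since $\epsilon$ is arbitrary, these bounds match (a) and (b). ∎

**5. The threshold for $d=\infty$.** Lemma 4 has a second use: it limits the number of values which a leading Taylor coefficient can take. The pigeonhole principle then produces a polynomial with a zero of very high order at 1. As in Mignotte [12], such a polynomial keeps algebraic numbers away from 1.

THEOREM 2. *Let $S\to\infty$ and $\log W=o(S)$. With $w=\log(S^3W)$ and $\lambda=\log(S/w)$,*

$$\log H_\infty\le(1+o(1))\,(Sw\lambda/\log\lambda)^{1/2}.$$

PROOF. In Lemma 4 take

$$z=\tfrac12\lambda+(\log\lambda)^2,\qquad\log D=\tfrac12\lambda-(\log\lambda)^2.$$

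Then $wD=Sr=(Sw)^{1/2}e^{-(\log\lambda)^2}$. Consequently

$$\eta=o((Sw)^{1/2}),\qquad c=c(z,\log D)\sim\frac\lambda{2\log\lambda}.$$

Among the nonzero integer polynomials of degree at most $S$ with coefficients bounded by $e^w=S^3W$, let $Q$ have the largest order at 1, say $K$.

Consider the polynomials of degree at most $S$ with coefficients in $\{0,1,\dots,e^w\}$. There are more than $e^{Sw}$ of them. By the choice of $K$, they are distinguished by their Taylor coefficients at 1 of orders $0,\dots,K$. Fix the coefficients of order less than $k$. Lemma 4, applied to differences, separates the possible values of the $k$th coefficient, and Lemma 2(a) bounds their range. There are thus at most $\exp\{kc+O(k+\eta)\}$ such values. Hence

$$Sw\le\sum_{k=0}^K\{kc+O(k+\eta)\},\qquad\text{so that}\qquad K\ge(1-o(1))(2Sw/c)^{1/2}.\tag{10}$$

Now let $\alpha=1-t\in(0,1)$ be a zero of a nonzero comparison polynomial $\Delta$. We shall prove, uniformly, that

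$$\log(1/t)\le z+(2+o(1))Sw/K.\tag{11}$$

We may assume $t\le r$. Let $G$ be the minimal polynomial of $\alpha$ over the integers, and $g$ its degree. Write $\mathcal M$ for Mahler measure, the geometric mean of the modulus on the unit circle. It is multiplicative and is at least 1 on nonzero integer polynomials. So $\mathcal M(G)\le8(S+1)W$. Let $m\ge0$ be the exponent of $G$ in $Q$. Then $mg\le S$ and $m\log\mathcal M(G)\le2w$.

If $m>Kw^{-1/2}$, use $1\le|G(1)|\le t\,2^g\mathcal M(G)$. This gives $\log(1/t)\le(S+2w)/m=o(Sw/K)$.

Otherwise put $R=Q^{[m]}$. This integer polynomial does not vanish at $\alpha$, and it vanishes at 1 to order at least $K-m=(1-o(1))K$. Its resultant with $G$ is a nonzero integer. By Lemma 2(a),

$$1\le\mathcal M(G)^S\|R\|^{g-1}|R(\alpha)|\le\mathcal M(G)^S\|R\|^ge^{Sr}(t/r)^{K-m}.$$

Also $\|R\|\le(S+1)e^w(eS)^m$. Since $g\le S$ and $mg\le S$,

$$(K-m)\log(r/t)\le S\log(8(S+1)W)+S\log((S+1)e^w)+S\log(eS)+Sr=2Sw+O(S).$$

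This proves (11).

When $\log(1/(1-\beta))$ exceeds the right side of (11), every comparison polynomial has constant sign on $[\beta,1)$. By Lemma 1(a), the $\beta$-optimal stationary policies are then exactly the optimal ones. By (10), the right side of (11) is at most $(1+o(1))(2Swc)^{1/2}$, which is the asserted bound. ∎

The bound of Theorem 2 is the value which $\Gamma$ takes, asymptotically, at $d=(2Sw/c)^{1/2}$. This order lies just outside the admissible range, so Theorem 1 does not show that the bound is attained. What it does show, through $H_\infty\ge H_d$, is that

$$\log H_\infty\ge(Sw)^{1/2}(S/w)^{-o(1)}$$

when $(\log S)^5\le\log W=o(S)$.

Two special cases illustrate Theorem 1.

EXAMPLE 1. *A range in which the binomial bound of* [11] *is asymptotically exact.* Let $d\to\infty$, $d=o(S)$ and $\log W\ge\max\{d,(\log S)^5\}$. Then $\ell=0$, and

$$\log(H_d/W)\sim d\log(S/d).$$

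EXAMPLE 2. *A range in which it is not.* Let $W=\lceil\exp((\log S)^5)\rceil$ and $d=\lfloor S^\theta\rfloor$, where $0<\theta<\frac12$. Then

$$\log H_d\sim\kappa(\theta)\,S^\theta\log S,\qquad\kappa(\theta)=\frac{\theta^2}{(1-\theta)\log\dfrac{(1-\theta)^2}{1-2\theta}}.$$

The binomial bound gives $1-\theta$ in place of $\kappa(\theta)$. At $\theta=\frac13$ the true constant is $0.579\ldots$ rather than $\frac23$. As $\theta\to\frac12$ it tends to 0 rather than to $\frac12$.
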